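# Cross-validated forward selection on weakly correlated sparse designs selects variables optimally if and only if $\sqrt{\log p}\ll V\ll\log p$

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Cross-validation; false discovery rate; forward selection; minimax multiple testing; number of folds.

*MSC 2020:* Primary 62J05; secondary 62J15, 62C20

*Abstract:* Forward selection is commonly stopped by $V$-fold cross-validation and then rerun on all the data. We determine what this procedure selects when the nonzero coefficients may be arbitrarily small. We work in a sub-Gaussian linear model with $p$ predictors, at most $k$ of them active. We assume $\log p\le k\le p^{1-\alpha}$, $n\gg k\log^6p$, cumulative coherence $o(\log^{-3}p)$, and $V\le p$. The false discovery rate tends to zero uniformly over the coefficients if and only if $V=o(\log p)$. In that range we find, up to $o(k)$, how many active variables are selected at the minimum of the cross-validation error. We also prove a lower bound for all selection rules under Gaussian noise. The procedure has vanishing false discovery rate and attains this bound, including its constant, if and only if $\sqrt{\log p}\ll V\ll\log p$. It uses no knowledge of the noise level, the sparsity or the signal strength.

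## 1. INTRODUCTION

Let $(\mathbf X_i,Y_i)_{i=1}^n$ be iid observations from the linear model

$$Y_i=\mathbf X_i^T\beta+\epsilon_i ,$$

where $\beta\in\mathbb R^p$ and the noise has variance $\sigma^2$. Variables in $J_*=\{j:\beta_j\ne0\}$ are *active* and the others are *spurious*. A selected set $\hat J$ has false discovery proportion, false discovery rate (Benjamini and Hochberg, 1995) and false negative rate

$$\mathrm{FDP}(\hat J)=\frac{|\hat J\setminus J_*|}{|\hat J|\vee1},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP}(\hat J),\qquad \mathrm{FNR}=\frac{\mathbb E|J_*\setminus\hat J|}{|J_*|\vee1}.$$

We study a textbook recipe: choose a model size by cross-validation (CV), and run forward selection (FS) on all the data for that many steps.

Wieczorek and Lei (2022) proved that a sequential version of this recipe recovers $J_*$. They require the nonzero coefficients to be large and of comparable size. They also require $p^2\ll n_c$ and $p^2\ll n_v/n_c$, where $n_c$ and $n_v$ are the training and validation sizes. They conjectured that these last two conditions are unnecessary, because the most overfitted of many spurious variables should validate poorly.

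Their paper leaves two broader questions. Can the selected variables be trusted when some signals are weak, so that exact recovery is impossible? And how should the data be split? In a fixed-dimensional analysis, they found that balancing underfitting against overfitting requires knowing the signal strength to within a factor of about two.

We answer both questions for sub-Gaussian designs with weak correlations, when $|J_*|\le k$, $\log p\le k\le p^{1-\alpha}$ and $n\gg k\log^6p$. The precise assumptions are in Section 3. Our first result is that $V$-fold CV, with $V\le p$, satisfies

$$\sup_{\beta:\,|J_*|\le k}\mathrm{FDR}\to0\quad\Longleftrightarrow\quad V=o(\log p).$$

Nothing is assumed about the sizes of the coefficients. The result covers ordinary 5-fold and 10-fold CV, whether one takes the global minimum of the CV curve or its first local minimum.

Our second result gives the power of the global minimum when $V=o(\log p)$. The number of active variables selected is

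$$\sum_{j\in J_*}\Phi\Big(\sqrt{n_c}\,|\beta_j|/\sigma-\sqrt{2\log(p/k)}\Big)+o_P(k).$$

Under Gaussian noise, the same expression with $n$ in place of $n_c$ bounds what any rule with vanishing FDR can guarantee. Comparing the two, we find that cross-validated FS is asymptotically optimal exactly when

$$\sqrt{\log p}\ll V\ll\log p .$$

The right number of folds therefore depends on $p$ alone.

Classical theory shows that CV with a fixed split ratio overfits when the candidate models are fixed (Shao, 1993; Zhang, 1993; Yang, 2007); see Lei (2025) for a recent account. Error guarantees have accordingly been sought by other means. Wasserman and Roeder (2009) follow CV with tests on fresh data. Benjamini and Gavrilov (2009) stop FS with an FDR-based penalty, and Barber and Candès (2015) add knockoff variables. Luo et al. (2024) supplement the CV curve with an estimate of the FDR. For SLOPE, Kos and Bogdan (2020) prove that the FDR vanishes under an iid Gaussian design with known $\sigma$, $k^2\log p\ll n$ and a beta-min condition. They leave open whether that condition can be dropped when $k$ grows. We know of no published FDR guarantee for unmodified cross-validated FS without a signal strength condition.

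Our benchmark for power comes from the sequence model. There Butucea et al. (2018) found the boundary for almost full recovery, and Abraham et al. (2024) found the exact minimax value of $\mathrm{FDR}+\mathrm{FNR}$. The latter show that suitably tuned Benjamini–Hochberg and empirical Bayes procedures attain it when the noise distribution is known. Ndaoud and Tsybakov (2020) study optimal recovery under Gaussian designs with a two-stage method.

Links between prediction and false discoveries in sequence models were developed by Abramovich et al. (2006) and Donoho and Jin (2009). On the choice of $V$, Breiman and Spector (1992) observed in simulations that a few folds select submodels better than leave-one-out. Arlot and Lerasle (2016) analyse the choice through the variance of the criterion in density estimation.

**Notation and definitions.** $\Phi$ is the standard normal distribution function and $\bar\Phi=1-\Phi$. For a vector $v$, the vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere. We write $\|v\|$ for the Euclidean norm and $\|v\|_\Sigma^2=v^T\Sigma v$. All limits are as $n\to\infty$, and $a\ll b$ means $a/b\to0$.

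## 2. BACKGROUND

### 2.1. The forward selection algorithm

FS starts from the empty model. Each step adds the variable that gives the smallest residual sum of squares, with ties broken by index. Models are fitted by least squares without an intercept. Once the selected columns span all the others, the model is left unchanged, so the path is defined for $0\le m\le p$. We write $\hat J_m$ for the model after $m$ steps on all $n$ observations.

### 2.2. Stopping rules

Fix $B$ splits of the observations, independently of the data, each with $n_c$ training cases and $n_v=n-n_c$ validation cases. Run FS separately on each training set. Let $\widehat{MSE}(m)$ be the validation mean squared error of the $m$-step fit, averaged over the splits.

In *$V$-fold CV*, $V\ge2$ divides $n$ and the $B=V$ validation sets partition the data. The general scheme also includes a single split, Monte Carlo CV, and the inverted $V$-fold CV of Wieczorek and Lei (2022).

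Following those authors, we call the smallest global minimizer of $\widehat{MSE}$ the *FullCV* choice. The first $m\ge0$ with $\widehat{MSE}(m)\le\widehat{MSE}(m+1)$ is the *SeqCV* choice. Either rule reports $\hat J_m$ at its chosen size.

Call $m$ a *record* if $\widehat{MSE}(m)\le\widehat{MSE}(i)$ for all $i<m$. Both rules choose a record. So do the one-standard-error rule and minimization over a truncated path.

## 3. MAIN RESULTS

### 3.1. False discoveries without a signal strength condition

**Assumption 1.** *$\mathbf X_i$ and $\epsilon_i$ are independent and centred. The covariance $\Sigma$ of $\mathbf X_i$ is a positive definite correlation matrix, and $\sigma>0$. For a constant $C_0$, the sub-Gaussian norms satisfy $\|\epsilon_i\|_{\psi_2}\le C_0\sigma$ and $\|v^T\mathbf X_i\|_{\psi_2}\le C_0\|v\|_\Sigma$ for all $v$.*

The cumulative coherence of Tropp (2004) is

$$\mu_k=\max_j\ \max_{|J|\le k,\ j\notin J}\ \sum_{l\in J}|\Sigma_{jl}| .$$

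**Assumption 2.** *We have $p\to\infty$ and $B\le p$, together with*

1. *Sparsity: $|J_*|\le k$, where $\log p\le k\le p^{1-\alpha}$ for a constant $\alpha\in(0,1)$;*
2. *Weak correlation: $\mu_k\log^3p\to0$;*
3. *Sample size: $k\log^6p/n_c\to0$.*

Here $k$ is only an upper bound, so $\beta=0$ is allowed.

**Assumption 3.** *$(n_v/n)\log p\to\infty$. For $V$-fold CV this says $V=o(\log p)$.*

**Theorem 3.1.** *Under Assumptions 1, 2 and 3,*

$$\sup_{\beta:\,|J_*|\le k}\ \mathbb E\Big[\max_{m\text{ a record}}\mathrm{FDP}(\hat J_m)\Big]\to0 .$$

*In particular, the FDR of both FullCV and SeqCV tends to zero uniformly.*

The proof is in Appendix A4. Any false selection gives $\mathrm{FDP}\ge1/(|J_*|+1)$. Hence, when $|J_*|$ is bounded, the probability of selecting any spurious variable tends to zero. In this case overfitting is avoided without the conditions $p^2\ll n_c$ and $p^2\ll n_v/n_c$, as Wieczorek and Lei conjectured.

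The mechanism is as follows. Roughly, a variable improves the validation error when its true coefficient exceeds half of its training estimate. A spurious variable therefore does harm. CV will accept an appreciable proportion of spurious variables only if they enter alongside weak active variables that pay for them.

Those weak variables entered through unusually favourable noise, so many similar ones lie just below the selection threshold. Rerunning FS on all the data multiplies every standardized signal by $\sqrt{n/n_c}$. This lifts enough of them over the threshold to displace the spurious variables. Thus the final refit plays an essential part in the proof.

### 3.2. On the effect of too many folds

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. Use $V$-fold CV with $\liminf V/\log p>0$, and let $\beta=0$. Then*

$$\liminf\ \mathbb P\big\{\widehat{MSE}(1)<\widehat{MSE}(0)\big\}>0 .$$

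*Hence the FDR of both FullCV and SeqCV stays bounded away from zero.*

The proof is in Appendix A5. The theorem includes leave-one-out CV when $p\ge n$. With this many folds there is a non-vanishing chance that most training sets choose the same spurious variable. The validation sets then reproduce the accident that caused it to be chosen.

### 3.3. True discoveries

Define

$$t_*=\sqrt{2\log(p/k)},\qquad \Pi_{n'}(\beta)=\sum_{j\in J_*}\Phi\big(\sqrt{n'}\,|\beta_j|/\sigma-t_*\big).$$

**Theorem 3.3.** *Let Assumptions 1, 2 and 3 hold, and let $\hat J$ be the FullCV model. Then*

$$\sup_{\beta:\,|J_*|\le k}\ \frac1k\,\mathbb E\Big|\,|\hat J\cap J_*|-\Pi_{n_c}(\beta)\Big|\to0 .$$

The formula involves $n_c$ even though the final model uses all $n$ observations. The refit changes which variables are selected, but their number has already been fixed by CV.

**Theorem 3.4.** *Let Assumptions 1 and 2 hold, with Gaussian noise, and let $\beta$ have exactly $k$ nonzero entries. Every selection rule satisfies*

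$$\max_{\beta'\text{ a permutation of }\beta}\big(\mathrm{FDR}_{\beta'}+\mathrm{FNR}_{\beta'}\big)\ \ge\ 1-\Pi_n(\beta)/k-o(1),$$

*uniformly in $\beta$ and in the rule. The rule may know $\sigma$, $\Sigma$ and the list of nonzero values.*

Theorem 3.4 carries the sequence-model bound of Abraham et al. (2024) over to regression. Theorems 3.3 and 3.4 are proved in Appendices A6 and A7.

## 4. CHOICE OF THE NUMBER OF FOLDS

In view of Theorem 3.4, call a selection rule *optimal* if

$$\sup_{|J_*|\le k}\mathrm{FDR}\to0\qquad\text{and}\qquad\limsup\ \sup_{|J_*|=k}\big\{\mathrm{FNR}-1+\Pi_n(\beta)/k\big\}\le0 .$$

Such a rule meets the Gaussian lower bound for all configurations of signal strengths at once.

**Theorem 4.1.** *Under Assumptions 1 and 2, FS with $V$-fold FullCV is optimal if and only if*

$$V/\sqrt{\log p}\to\infty\qquad\text{and}\qquad V/\log p\to0 .$$

*Proof.* By Theorem 3.1, and Theorem 3.2 along subsequences, the first requirement holds if and only if $V=o(\log p)$. Assume this, and put $\rho=\sqrt{n/n_c}$. By Theorem 3.3, the second requirement is equivalent to

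$$\sup_{x>0}\{\Phi(\rho x-t_*)-\Phi(x-t_*)\}\to0 .$$

Taking $x=t_*$ shows that this forces $(\rho-1)t_*\to0$. Conversely, the difference is at most $(\rho-1)t_*$ for $x\le2t_*$, and at most $\bar\Phi(t_*)$ for $x>2t_*$. Finally, $\rho-1\asymp1/V$ and $t_*\asymp\sqrt{\log p}$. ∎

The cost of too few folds is explicit. For fixed $h\in\mathbb R$, let $\Theta_h$ consist of the vectors with exactly $k$ nonzero entries, each satisfying $\sqrt n|\beta_j|/\sigma\ge t_*+h$. Theorems 3.1, 3.3 and 3.4 immediately give the following.

**Corollary 4.2.** *Under Assumptions 1, 2 and 3, $V$-fold FullCV has*

$$\sup_{\Theta_h}(\mathrm{FDR}+\mathrm{FNR})=\bar\Phi\big(\sqrt{1-1/V}\,(t_*+h)-t_*\big)+o(1).$$

*If $V/t_*\to v\in(0,\infty]$, the limit is $\bar\Phi(h-1/(2v))$. Under Gaussian noise, every rule has worst-case risk at least $\bar\Phi(h)-o(1)$.*

A choice such as $V\asymp\log^{3/4}p$ is therefore optimal throughout the range of Assumption 2. For $p=20{,}000$, the two ends of the window are about $3$ and $10$. The agreement with customary practice is only suggestive, since the theorem does not fix constants.

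## 5. DISCUSSION

For sparse regression with weakly correlated predictors, cross-validated FS is an asymptotically optimal multiple testing procedure, provided that the number of folds lies in the window of Theorem 4.1. Too few folds lose power, and too many lose the FDR guarantee. The proofs use the FS selection rule only through inequality (9) below. Orthogonal matching pursuit satisfies the same inequality, so the results hold for it too.

The results have several limits.

- Our sample size condition is linear in $k$. However, our correlation condition is more restrictive than that of Wieczorek and Lei, and it excludes correlations of constant size.
- Theorem 3.3 concerns FullCV. We have not determined the power of SeqCV.
- The results are asymptotic, and several error terms decay only as $\log p$ grows. We report no simulations and make no finite-sample claim.

## BIBLIOGRAPHY

Abraham, K., I. Castillo, and É. Roquain (2024). Sharp multiple testing boundary for sparse sequences. *The Annals of Statistics 52*. arXiv:2109.13601.

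Abramovich, F., Y. Benjamini, D. L. Donoho, and I. M. Johnstone (2006). Adapting to unknown sparsity by controlling the false discovery rate. *The Annals of Statistics 34*, 584–653.

Arlot, S. and M. Lerasle (2016). Choice of V for V-fold cross-validation in least-squares density estimation. *Journal of Machine Learning Research 17*.

Barber, R. F. and E. J. Candès (2015). Controlling the false discovery rate via knockoffs. *The Annals of Statistics 43*, 2055–2085.

Benjamini, Y. and Y. Gavrilov (2009). A simple forward selection procedure based on false discovery rate control. *The Annals of Applied Statistics 3*, 179–198.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B 57*, 289–300.

Breiman, L. and P. Spector (1992). Submodel selection and evaluation in regression. The X-random case. *International Statistical Review 60*, 291–319.

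Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov (2018). Variable selection with Hamming loss. *The Annals of Statistics 46*, 1837–1875.

Donoho, D. and J. Jin (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Philosophical Transactions of the Royal Society A 367*, 4449–4470.

Kos, M. and M. Bogdan (2020). On the asymptotic properties of SLOPE. *Sankhya A 82*, 499–532.

Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *The Annals of Statistics 41*, 2948–2978.

Luo, Y., W. Fithian, and L. Lei (2024). Estimating the false discovery rate of variable selection. arXiv:2408.07231.

Ndaoud, M. and A. B. Tsybakov (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory 66*, 2517–2532.

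Shao, J. (1993). Linear model selection by cross-validation. *Journal of the American Statistical Association 88*, 486–494.

Tropp, J. A. (2004). Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory 50*, 2231–2242.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wasserman, L. and K. Roeder (2009). High-dimensional variable selection. *The Annals of Statistics 37*, 2178–2201.

Wieczorek, J. and J. Lei (2022). Model selection properties of forward selection and sequential cross-validation for high-dimensional regression. *The Canadian Journal of Statistics 50*.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *The Annals of Statistics 35*, 2450–2473.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields 74*, 535–566.

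Zhang, P. (1993). Model selection via multifold cross validation. *The Annals of Statistics 21*, 299–313.

Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory 57*, 6215–6221.

## APPENDIX

### A1. Conventions and preliminary estimates

Assumptions 1 and 2 are in force throughout. By scaling, take $\sigma=1$. Uniformity in $\beta$ follows by working along an arbitrary sequence of $k$-sparse vectors. Unless stated otherwise, the constants $C,c>0$ depend only on $C_0$ and $\alpha$. Inequalities are asserted for large $n$. Put

$$\ell=\sqrt{\log p},\qquad\rho=\sqrt{n/n_c},\qquad\tau=\sqrt{n_c/n_v}.$$

Choose integers $K\le k\ell^3$ with $K/(k\ell^2)\to\infty$ so slowly that

$$\delta:=C\big(\sqrt{K\ell^2/n_c}+K\mu_k/k\big)\quad\text{satisfies}\quad\delta\ell^4\to0 .$$

Assumption 2 makes this possible.

A *sample* is a training set or the full data set. For a sample of size $n'$ with design $\mathbf X$ and noise $\epsilon$, define

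$$A=\mathbf X/\sqrt{n'},\quad G=A^TA,\quad\theta=\sqrt{n'}\beta,\quad\xi=A^T\epsilon,\quad z=\theta+\xi .$$

The *gain* of variable $j$ is $g_j=\theta_j^2-\xi_j^2=2\theta_jz_j-z_j^2$. Let $J_m$ be the FS path on the sample. Let $\hat\theta_m$ be the least squares coefficient vector on the columns $J_m$ of $A$, padded with zeros, and let $P_m$ be the projection onto those columns. Set

$$Z(t)=\{j:|z_j|>t\},\qquad\pi_j(t)=\bar\Phi(t-|\theta_j|)+\bar\Phi(t+|\theta_j|).$$

For a nonrandom set $D$, let $N_D(t)=|Z(t)\cap D|$ and $F_D(t)=\sum_{j\in D}\pi_j(t)$. We omit $D$ when it contains all variables, and use the subscript $0$ for the spurious variables.

When both kinds of sample appear together, full-data quantities carry a circle. Thus $\theta^\circ=\rho\theta$, $F^\circ\ge F$ and $F_0^\circ=F_0$. For each split,

$$z_j^\circ=z_j/\rho+(\rho-1/\rho)\theta_j+\xi_j',\qquad \xi_j'=n^{-1/2}\sum_{i\in\text{validation}}X_{ij}\epsilon_i . \tag{1}$$

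Here $\xi'_j$ is independent of the training set and has variance $n_v/n$.

**Lemma A1.** *In any sample, uniformly over $j\ne l$ and $t,t'\in[0,3\ell]$,*

$$\mathbb P(|z_j|>t)=\{1+o(\ell^{-2})\}\pi_j(t),\qquad\mathbb P(|z_j|>t,|z_l|>t')=\{1+o(\ell^{-2})\}\pi_j(t)\pi_l(t'). \tag{2}$$

*Consequently,*

$$\mathbb E\{N_D(t)-F_D(t)\}^2\le2F_D(t)+o(\ell^{-2})F_D(t)^2 . \tag{3}$$

*For spurious variables, the same statements hold for one-sided exceedances, with $\bar\Phi$ in place of $\pi_j$. Moreover, uniformly over $j$, $c\ell\le t\le2\ell$ and bounded $u$,*

$$\pi_j(t+u/t)=\pi_j(t)\exp\{-u(1-|\theta_j|/t)_++o(1)\}. \tag{4}$$

*Proof.* The normal hazard $H=\Phi'/\bar\Phi$ satisfies $x_+\le H(x)\le x_++1$. For $t\ge0$, the ratio $-\pi_j'(t)/\pi_j(t)$ is a weighted average of $H(t-|\theta_j|)$ and $H(t+|\theta_j|)$. These values differ by at most $2|\theta_j|+1$. The second has weight at most $\bar\Phi(t+|\theta_j|)/\bar\Phi(t)\le e^{-\theta_j^2/2}$. Hence

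$$-\pi_j'(t)/\pi_j(t)=(t-|\theta_j|)_++O(1), \tag{5}$$

which gives (4).

For (2) we use Theorem 1.1 of Zaitsev (1987), as is common in work on the FDR (for example, Liu, 2013). Suppose independent centred vectors $\zeta_i\in\mathbb R^2$ satisfy

$$|\mathbb E\langle\zeta_i,v\rangle^2\langle\zeta_i,w\rangle^{r-2}|\le\tfrac12r!\,(a\|w\|)^{r-2}\,\mathbb E\langle\zeta_i,v\rangle^2$$

for all $v,w$ and $r\ge3$. The theorem compares the law of their sum with the centred Gaussian law of the same covariance. Each law gives any Borel set at most the mass that the other gives its $\lambda$-neighbourhood, plus $Ce^{-c\lambda/a}$.

The summands of $(\xi_j,\xi_l)$ are sub-exponential and have correlation $\Sigma_{jl}=o(1)$, so the condition holds with $a=C/\sqrt{n'}$. Take $\lambda=C\ell^2/\sqrt{n'}$, which makes the additive error at most $p^{-12}$. The Gaussian pair is in turn within $C\mu_k\ell$ of an independent standard pair, except with probability $p^{-12}$.

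By (5), these shifts change the probabilities in (2) by a relative amount $O(\ell^3/\sqrt{n'}+\mu_k\ell^2)=o(\ell^{-2})$. The additive errors are negligible because $\bar\Phi(3\ell)\ge p^{-5}$. This proves (2) and its one-sided version. Expanding the square gives (3). ∎

**Lemma A2.** *With probability tending to one, the following hold in all $B+1$ samples.*

- (E1) $\|\xi\|_\infty\le2.5\,\ell$.
- (E2) *Every principal submatrix of $G-I$ of order at most $3K$ has operator norm at most $\delta$.*
- (E3) *For every $\Lambda>0$, the set $D=\{j:|\theta_j|\le\Lambda\}$ satisfies $\|(G-I)\theta_D\|_\infty\le\delta\Lambda$.*
- (E4) *$\|Av\|^2\le C\ell^2\|v\|_\Sigma^2$ for every $v$ with at most $2n'$ nonzero entries.*

*Also, (E2) and (E3) hold with $\Sigma$ in place of $G$.*

*Proof.* The statements about $\Sigma$ follow from Gershgorin's theorem and $\mu_{3K}\le\lceil3K/k\rceil\mu_k$. Property (E1) follows from (2) with $\beta=0$ and a union bound.

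An $n'\times d$ matrix with independent, centred, isotropic sub-Gaussian rows has all singular values within $C(\sqrt d+x)$ of $\sqrt{n'}$, with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.6.1). Apply this to each whitened set of columns. Union bounds with $x^2=CK\ell^2$ and $x^2=Cn'\ell^2$ give (E2) and (E4).

There are at most $k+1$ vectors $\theta_D$ in (E3). By Bernstein's inequality, each coordinate of $(G-\Sigma)\theta_D$ has absolute value at most $C\|\theta_D\|_\infty\sqrt{k\ell^2/n'}$, except with probability $p^{-4}$. A union bound completes the proof. ∎

Call this event $\mathcal E$. All pathwise statements below are made on $\mathcal E$.

### A2. Forward selection nearly sorts the variables

Let $\eta=C\sqrt\delta\,\ell^2$ with $C$ large, so that $\eta\to0$. In a given sample, let $s=|\{j:|\theta_j|>10\ell\}|$. Call $m$ *regular* if $m-\lfloor\eta m\rfloor\ge s$. Any size larger than a regular one is regular.

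**Lemma A3.** *On $\mathcal E$, the following hold in every sample and for every $m\le K$.*

*(a) There is a set $Q$ with $|Q|\le\eta m$ such that*

$$|z_j|\ge\min\{|z_l|-\eta/\ell,\ 5\ell\}\qquad\text{for all }j\in J_m\setminus Q,\ \ l\notin J_m\cup Q .$$

*(b) If $m$ is regular, then $\|\hat\theta_m-z_{J_m}\|\le C\delta\ell\sqrt m$, and $\|\theta_U\|^2\le C\ell^2(|U|+\eta m)$ for every $U$ disjoint from $J_m$.*

*Proof.* The case $m=0$ is trivial, so fix $m\ge1$. Let $\Lambda$ be the larger of $10\ell$ and the $(m+1)$th largest $|\theta_j|$. Let $S=\{j:|\theta_j|>\Lambda\}$, so that $|S|\le m$. For $0\le i\le m$, put

$$d_i=\theta_S-\hat\theta_i,\qquad W_i=\|\theta_{S\setminus J_i}\|^2,\qquad e_i=(G-I)(\theta-\hat\theta_i).$$

*Step 1: a single iteration.* The residual correlations are $A^T(Y-A\hat\theta_i)=z-\hat\theta_i+e_i$. They vanish on $J_i$, so

$$\hat\theta_i=(z+e_i)_{J_i},\qquad d_i=\theta_{S\setminus J_i}-(\xi+\theta_{S^c}+e_i)_{J_i}. \tag{6}$$

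For $|U|\le m$, (E2) and (E3) give $\|(e_i)_U\|\le\delta\|d_i\|+\delta\Lambda\sqrt m$. Substituting this in (6) gives

$$\|d_i\|^2\le C(W_i+m\Lambda^2), \tag{7}$$

$$\|(e_i)_U\|^2\le C\delta^2(W_i+m\Lambda^2). \tag{8}$$

At step $i+1$, FS maximizes $|z_j+e_{ij}|/\|(I-P_i)A_j\|$ over $j\notin J_i$. By (E2), the squared denominators lie in $[1-\delta,1+\delta]$. The selected variable $j$ therefore satisfies

$$|z_j+e_{ij}|\ge(1-\delta)|z_l+e_{il}|\qquad\text{for all }l\notin J_i . \tag{9}$$

*Step 2: a maximal inequality.* We claim that for $i_0\le m$ and $|U|\le m$,

$$\sum_{j\in U}\ \max_{i_0\le i\le m}e_{ij}^2\le C\delta^2\ell^4(W_{i_0}+m\Lambda^2). \tag{10}$$

This follows by the Rademacher–Menshov argument. The vectors $A(d_{i+1}-d_i)$ are increments of nested projections of $Y$, so they are orthogonal. For any partition of $[i_0,m]$ into consecutive intervals $[a,a']$, (E2) and (7) give

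$$\sum\|(e_{a'}-e_a)_U\|^2\le2\delta^2\sum\|A(d_{a'}-d_a)\|^2=2\delta^2\|A(d_m-d_{i_0})\|^2\le C\delta^2(W_{i_0}+m\Lambda^2).$$

There are $O(\ell^2)$ dyadic partitions, and each $e_i-e_{i_0}$ is a sum of at most one increment from each. The Cauchy–Schwarz inequality and (8) now give (10).

*Step 3: early steps.* Call step $i+1$ *early* if $W_i>400\,m\Lambda^2$. We show that at most $C\delta^2\ell^4m$ early steps select a variable outside $S$. Grouping steps by the remaining signal energy is in the spirit of Zhang (2011).

List $S$ in order of selection, placing the members of $S\setminus J_m$ last. Cut the list into consecutive blocks $U_1,U_2,\dots$ as follows. Write $w_r$ for the sum of $\theta_j^2$ over $U_r\cup U_{r+1}\cup\cdots$, and take $U_r$ as short as possible subject to $w_{r+1}\le w_r/2$. Let $q_r=|U_r|+|U_{r+1}|$, so that $q_r\le m$ and $\sum_rq_r\le2m$.

Consider the early steps at which the first unselected member of the list lies in $U_r$. At such a step, $w_r/2<W_i\le w_r$ and $\Lambda\sqrt m\le\sqrt{w_r}/20$. The unselected part $U$ of $U_r\cup U_{r+1}$ has $\|\theta_U\|^2=W_i-w_{r+2}\ge w_r/4$. By (E1) and (8), $\|(z+e_i)_U\|\ge0.4\sqrt{w_r}$. Hence, by (9), the selected variable $j$ has

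$$|z_j+e_{ij}|\ge\tfrac13\sqrt{w_r/q_r}.$$

If $j\notin S$, then $|z_j|\le1.25\Lambda\le\frac1{16}\sqrt{w_r/q_r}$, and so $e_{ij}^2\ge w_r/(16q_r)$. Apply (10), starting from the first of these steps. It shows that at most $C\delta^2\ell^4q_r$ of them select outside $S$. Summing over $r$ proves the claim.

*Step 4: later steps.* Since $W_i$ is nonincreasing, the early steps come first. Let $\Delta_j$ be the maximum of $|e_{ij}|$ over the steps $i+1\le m$ that are not early, with $\Delta_j=0$ if there are none. By (10),

$$\sum_{j\in U}\Delta_j^2\le C\delta^2\ell^4m\Lambda^2\qquad(|U|\le m). \tag{11}$$

Since $\delta\ell^4\to0$, it follows that at most $C\delta\ell^4m$ variables have $\Delta_j>\sqrt\delta\Lambda$. Let $Q$ consist of these variables and the early selections outside $S$. Then $|Q|\le\eta m/2$. If $j\in J_m\setminus(Q\cup S)$ and $l\notin J_m$, then (9) gives

$$|z_l|\le|z_j|+C\sqrt\delta\,\Lambda+\Delta_l . \tag{12}$$

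To prove (a), suppose $j\in J_m\setminus Q$ has $|z_j|\le5\ell$; otherwise there is nothing to prove. Then $j\notin S$, so $|z_l|\le|z_j|+C\sqrt\delta\Lambda$ for all $l\notin J_m\cup Q$. If $\Lambda=10\ell$, this is (a).

If $\Lambda>10\ell$, at least $m+1$ variables have $|z_l|\ge3\Lambda/4>5\ell+C\sqrt\delta\Lambda$. All of them must lie in $J_m\cup Q$. Hence fewer than $|Q|$ members of $J_m$ have $|z_j|\le5\ell$, and adding these to $Q$ gives (a).

For (b), regularity implies $\Lambda=10\ell$ and $|S|=s$. If $J_m\setminus Q\subset S$, regularity forces $S\subset J_m$, and the bound on $\|\theta_U\|^2$ is immediate. Otherwise (12) gives $|\theta_l|\le C\ell+\Delta_l$ for all $l\notin J_m$, and the bound follows from (11) applied to $S$. In particular, $W_m\le Cm\ell^2$. Equations (6) and (8) then give the bound on $\hat\theta_m$. ∎

We record two consequences. For $t\le3\ell$, write $t^-=t-\eta/\ell$. By (a), either $J_m\setminus Q\subset Z(t^-)$ or $Z(t)\setminus Q\subset J_m$. Counting in each case gives

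$$|J_m\setminus Z(t^-)|\le\{m-N(t)\}_++\eta m, \tag{13}$$

$$|J_m\,\triangle\,Z(t)|\le|m-N(t)|+2\eta m+2\{N(t^-)-N(t)\}. \tag{14}$$

### A3. The cross-validation curve

From now on, unmarked quantities and regularity refer to training sets, and $\operatorname{av}$ denotes the average over splits. Put $R(m)=n_c\widehat{MSE}(m)$ and $L_m=\|\hat\theta_m-\theta\|_\Sigma^2$.

**Lemma A4.** *Let Assumption 3 hold.*

*(a) Uniformly over regular $m'<m\le K$,*

$$R(m')-R(m)=\operatorname{av}\sum_{j\in J_m\setminus J_{m'}}g_j+o_P(m\ell^2).$$

*(b) There is a random variable $R_0$ such that, uniformly over all $m$,*

$$R(m)-R_0=\{1+o_P(1)\}\operatorname{av}L_m+o_P(k\ell^2).$$

*(c) With probability tending to one, no record exceeds $K$.*

*Proof.* Assumptions 2 and 3 give $\tau^2=o(\ell^2)=o(k)$ and $n_v\gg\ell^2$.

Let $r$ be a nonrandom vector with $\|\theta-r\|_\Sigma^2\le n_c$, and put $D_m=\|\hat\theta_m-r\|_\Sigma$. In one split, consider $n_c$ times the difference between the validation errors of $\hat\theta_m/\sqrt{n_c}$ and $r/\sqrt{n_c}$. Given the training set, this is an average of $n_v$ iid terms

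$$\{\mathbf X_i^T(r-\hat\theta_m)\}^2+2\,\mathbf X_i^T(r-\hat\theta_m)\{\sqrt{n_c}\,\epsilon_i+\mathbf X_i^T(\theta-r)\}.$$

Their sub-exponential norm is at most $C(D_m^2+\sqrt{n_c}D_m)$. The difference therefore equals

$$L_m-\|\theta-r\|_\Sigma^2+\big(\tau D_m+D_m^2/\sqrt{n_v}\big)\zeta_m, \tag{15}$$

where $\mathbb E\zeta_m^4\le C$ and, by Bernstein's inequality, $\mathbb P(|\zeta_m|>C\ell)\le p^{-3}$.

For (b), take $r=\theta$, so that $D_m^2=L_m$. With probability tending to one, $|\zeta_m|\le C\ell$ for all $m$ and all splits. The claim follows because $\tau^2\ell^2=o(k\ell^2)$ and $\ell/\sqrt{n_v}\to0$.

For (a), take $r=\theta_S$ with $S=\{j:|\theta_j|>10\ell\}$. For regular $m$, Lemma A3(b) and (7) give $D_m\le C\ell\sqrt m$. Lemma A3(b), together with (E2) and (E3) for $\Sigma$, also gives

$$L_m=\|\theta\|^2+\theta_{S^c}^T(\Sigma-I)\theta_{S^c}-\sum_{j\in J_m}g_j+O(\delta m\ell^2). \tag{16}$$

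The last term of (15) is at most $C\tau\ell\sqrt m\,|\zeta_m|$ in absolute value. By Jensen's inequality, $\sum_{m\ge1}m^{-2}\,\mathbb E(\operatorname{av}|\zeta_m|)^4\le C$, so $\sup_{m\ge1}m^{-1/2}\operatorname{av}|\zeta_m|=O_P(1)$. Since $\tau=o(\ell)$, this proves (a).

For regular $m\le2k$, (16) and Lemma A3(b) show that

$$L_m=\sum_{j\notin J_m}\theta_j^2+\sum_{j\in J_m}\xi_j^2+o(k\ell^2)\le Ck\ell^2 . \tag{17}$$

For (c), take $t=\sqrt{\alpha/2}\,\ell$, so that $F_0(t)\gg K$. By (3) and Markov's inequality, with probability tending to one at least half the splits have $N(t)\ge K$. In those splits, (13) shows that all but $\eta K+k$ members of $J_K$ are spurious and have $|\xi_j|>t/2$. Then (E4) and (E2) give, for all $m\ge K$,

$$C\ell^2L_m\ge\|A(\hat\theta_m-\theta)\|^2\ge\|P_m\epsilon\|^2\ge\|P_K\epsilon\|^2\ge\tfrac12\|\xi_{J_K}\|^2\ge cK\ell^2 .$$

Thus $\operatorname{av}L_m\ge cK\gg k\ell^2$. The size $2k$ is regular, so (b) and (17) give $R(m)>R(2k)$ for all $m\ge K$. ∎

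### A4. Proof of Theorem 3.1

Fix a small $\gamma>0$. Relative to a level $t\in[c\ell,2\ell]$, call variable $j$

- *faint* if $|\theta_j|\le t/4$, which includes every spurious variable;
- *intermediate* if $t/4<|\theta_j|\le(1-\gamma)t$;
- *clear* if $|\theta_j|>(1-\gamma)t$.

The refit acts on the intermediate variables. For fixed $u$, uniformly over these variables and over $t$,

$$\pi_j^\circ(t+u/t)/\pi_j(t)\to\infty . \tag{18}$$

To see this, note that Assumption 3 gives $(\rho-1)|\theta_j|t\to\infty$. So for every fixed $a>0$, eventually

$$\pi_j^\circ(t+u/t)\ge\bar\Phi(t-|\theta_j|-a/t)\ge e^{\gamma a-o(1)}\bar\Phi(t-|\theta_j|)\ge\tfrac13e^{\gamma a}\pi_j(t).$$

**Large records.** Fix $\nu\in(0,1)$. Take $\gamma$ to be a sufficiently small constant multiple of $\nu$, and let $M_0\ge2/\gamma$ be an integer. Cover $[M_0,K]$ by cells $[M,(1+\gamma)M]$, where $M=M_0(1+\gamma)^r\le K$. There are $O(\ell^2)$ cells. By Lemma A4(c), we need only consider $m\le K$.

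For each cell, set $t=\min\{F^{-1}(M),2\ell\}$. Then $t\ge\sqrt{\alpha/2}\,\ell$ and $F(t)\ge M$. If $F_0(t)>\nu M$, then $t<2\ell$ and $F(t)=M$. Let $D$ be the set of intermediate variables. There are three cases, determined by nonrandom quantities.

*Case 1: $F_0(t)\le\nu M$.* Put $t'=t$.

*Case 2: $F_0(t)>\nu M$ and $F_D(t)\ge\gamma M$.* Put $t'=t+\log(1/\nu)/t$.

In both cases $F^\circ(t')\ge M$ and $F_0(t')\le2\nu M$; in Case 2 this follows from (18) and (4). By (3), except with probability $C\nu^{-2}\{M^{-1}+o(\ell^{-2})\}$,

$$N^\circ(t')\ge(1-\nu)M\qquad\text{and}\qquad N_0^\circ(t'^-)\le3\nu M .$$

Then (13) gives $\mathrm{FDP}(J_m^\circ)\le6\nu$ for every $m$ in the cell.

*Case 3: $F_0(t)>\nu M$ and $F_D(t)<\gamma M$.* We show that the cell is unlikely to contain a record. Put $t'=t+1/t$ and $m'=\lceil F(t')\rceil$. By (4),

$$F_0(t)-F_0(t')\ge0.6\,\nu M,\qquad F_0(t')\ge0.3\,\nu M .$$

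The first inequality gives $m'<M$. The second gives $F(t')\ge\{1-o(1)\}s+0.3\nu M$, so $m'$ is regular. By (4) and the case assumption, the variables that are not faint contribute at most $3\gamma M$ to $F(t)-F(t')$.

Consider the counts of all variables and of faint variables at the four levels $t,t^-,t',t'^-$. Call a split *typical* if each of these counts is within $\gamma M$ of the corresponding value of $F$. By (3) and Markov's inequality, the fraction of atypical splits is at most $\gamma$, except with probability $C\gamma^{-3}\{M^{-1}+o(\ell^{-2})\}$.

Take a typical split and any $m$ in the cell. By (14), $J_m\setminus J_{m'}$ differs from $Z(t)\setminus Z(t')$ in at most $C\gamma M$ variables. It therefore consists of at least $\nu M/2$ faint variables with $|z_j|>t$, and at most $C\gamma M$ other variables. Each of the former has

$$g_j\le|z_j|(t/2-|z_j|)\le-t^2/2 .$$

By Lemma A3(b) and $g_j\le\theta_j^2$, the others have total gain at most $C\gamma M\ell^2$. The same lemma bounds the total gain in an atypical split by $CM\ell^2$. By the choice of $\gamma$,

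$$\operatorname{av}\sum_{j\in J_m\setminus J_{m'}}g_j\le-\nu Mt^2/5+C\gamma M\ell^2\le-c\nu M\ell^2 .$$

Lemma A4(a), which is uniform over the cells, now gives $R(m)>R(m')$. So $m$ is not a record.

Summing the failure probabilities over the cells gives

$$\limsup\ \mathbb P\big\{\mathrm{FDP}(J_m^\circ)>6\nu\text{ for some record }m\ge M_0\big\}\le C_\nu/M_0 , \tag{19}$$

where $C_\nu$ does not depend on $M_0$.

**Small records.** Fix $M_0$. We show that

$$\mathbb P\big\{J_m^\circ\not\subset J_*\text{ for some record }m\le M_0\big\}\to0. \tag{20}$$

Since $\eta M_0<1$, the sets $Q$ of Lemma A3 are empty at these sizes. Let $t$ solve $F_0(t)=1/2$, so that $t\sim\sqrt2\,\ell$. Fix a large $u\ge2M_0$. Put $t_i=t+iu/t$, and now take $\gamma=u^{-3}$.

Except with probability $e^{-u}$, no spurious variable lies in $Z^\circ(t_1^-)$. On that event, (13) gives

$$N^\circ(t_1)\ge m\ \Longrightarrow\ J_m^\circ\subset J_*\qquad(m\le M_0). \tag{21}$$

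If $F^\circ(t_1)\ge u$, then (3) gives $N^\circ(t_1)\ge M_0$ except with probability $C/u$. The probability in (20) is then at most $C/u+o(1)$.

Suppose instead that $F^\circ(t_1)<u$, so that $F(t_1)<u$ too. Now call a split *typical* if:

1. $N(t_{-1})\ge M_0$;
2. no faint variable lies in $Z(t_2)$;
3. no intermediate variable lies in $Z(t_{-2})$;
4. no clear variable lies in $Z(t_{-2})\setminus Z(t_3)$;
5. every clear variable in $J_{M_0}\cap Z(t_2)$ lies in $Z^\circ(t_1)$.

By (3) and (4), condition 1 fails with probability at most $Ce^{-u}$. For conditions 2 to 4, we bound the expected number of offending variables using (2), (4) and (18). Up to $o(1)$, the bounds are respectively

$$ue^{-3u/4},\qquad 0,\qquad u(e^{3\gamma u}-e^{-2\gamma u})\le C/u .$$

For condition 5, fix a training set satisfying (E1), and take a clear $j\in J_{M_0}\cap Z(t_2)$. Since $|z_j|+|\theta_j|>2.5\ell$, the numbers $z_j$ and $\theta_j$ have the same sign, say positive. By (1), the conditional mean of $z_j^\circ-t_1$ is at least

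$$\frac{\rho-1}{\rho}\{0.9(\rho+1)t-t_1\}\ge\frac{(1-\rho^{-2})\,t}3=\frac{n_vt}{3n}.$$

Its conditional variance is $n_v/n$. By Chebyshev's inequality, condition 5 fails with probability at most $9M_0n/(n_vt^2)+o(1)\to0$. Altogether, a given split is atypical with probability at most $C/u+o(1)$.

Now suppose that $m\le M_0$ and $J_m^\circ\not\subset J_*$. By (21), $N^\circ(t_1)<m$. By (E1), $s\le N^\circ(t_1)$, so $m-1$ is regular.

In a typical split, let $j$ be the $m$th selected variable. Condition 1 and (13) give $j\in Z(t_{-2})$. Suppose $j$ is not faint. Then conditions 3 and 4 give $j\in Z(t_3)$, and Lemma A3(a) at size $m-1$ gives $J_m\subset Z(t_2)$. By conditions 2 and 3, every member of $J_m$ is clear. Condition 5 then gives $N^\circ(t_1)\ge m$, a contradiction.

Hence $j$ is faint, and $g_j\le-t^2/3$. In an atypical split, the $m$th gain is at most $C\ell^2$ by Lemma A3(b). By Lemma A4(a), outside an event of vanishing probability, $m$ can be a record only if a fraction at least $c$ of the splits is atypical. Markov's inequality bounds the probability of this by $C/u+o(1)$. Letting $u\to\infty$ proves (20).

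Finally, combine (19) and (20), and let $M_0\to\infty$ and then $\nu\to0$. The largest FDP over records tends to zero in probability. It is bounded by one, so it also tends to zero in mean. ∎

### A5. Proof of Theorem 3.2

Here $\beta=0$ and $V\ge v\ell^2$ for some $v>0$. Constants may depend on $v$. An index $b$ identifies the fold, and $j_b$ is the first variable selected when fold $b$ is left out.

Let $t$ solve $F_0(t)=1/2$, and fix $u\ge1$. Let $\mathcal A$ be the event that some variable $j^*$ has $|z^\circ_{j^*}|>t+u/t$ while all others have $|z_j^\circ|\le t$. By (2) and (4),

$$\mathbb P(\mathcal A)\ge\sum_j\mathbb P(|z_j^\circ|>t+u/t)-\sum_{j\ne l}\mathbb P(|z_j^\circ|>t+u/t,\ |z_l^\circ|>t)\to e^{-u}/4 .$$

Let $\hat\beta_j$ and $\hat\beta_{jb}$ be the simple regression coefficients of variable $j$ on all the data and without fold $b$. Let $T_{jb}$ and $T'_{jb}$ be its training and validation sums of squares. Using variable $j$ reduces the validation sum of squared errors in fold $b$ by

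$$\Gamma_b(j)=2\sqrt n\,\hat\beta_{jb}\,\xi'_{jb}-\hat\beta_{jb}^2T'_{jb}.$$

We must show that $\sum_b\Gamma_b(j_b)>0$ with probability bounded away from zero.

*The same variable in every fold.* Put $r_{jb}=\sqrt n\,\xi'_{jb}-\hat\beta_jT'_{jb}$. The normal equation gives $\hat\beta_{jb}=\hat\beta_j-r_{jb}/T_{jb}$, and hence

$$\sum_b\Gamma_b(j)=\frac{(z_j^\circ)^2}{G^\circ_{jj}}-\sum_br_{jb}^2\Big(\frac2{T_{jb}}+\frac{T'_{jb}}{T_{jb}^2}\Big).$$

On $\mathcal E$ we have $T_{jb}\ge n/3$, $T'_{jb}\le n_v+2\delta n=o(n)$, $\sum_bT'_{jb}\le2n$ and $n\hat\beta_j^2\le C\ell^2$. The last sum is therefore at most $C\sum_b(\xi'_{jb})^2+o(\ell^2)$.

By Bernstein's inequality, $\max_{j,b}(\xi'_{jb})^2\le C_1$ with probability tending to one, for a constant $C_1$. For fixed $j$, the variables $\min\{(\xi'_{jb})^2,C_1\}$ are independent, and their means sum to at most one. By Chernoff's bound, their sum exceeds $x>e$ with probability at most $(e/x)^{x/C_1}$. This is $o(1/p)$ when $x$ is any fixed positive multiple of $\ell^2$. Hence $\max_j\sum_b(\xi'_{jb})^2=o_P(\ell^2)$, and on $\mathcal A$,

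$$\sum_b\Gamma_b(j^*)\ge t^2-o_P(\ell^2). \tag{22}$$

*Folds that select another variable.* Let $\Xi_b$ be the maximum of $t|\xi'_{jb}|$ over those $j$ with $\max(|z_j^\circ|,|z_{jb}|)>t$, and let $\Xi_b=0$ if there are none.

On $\mathcal A\cap\mathcal E$, the inequality $\Xi_b\le u/3$ implies $j_b=j^*$. Indeed, (1) gives $|z_{j^*b}|\ge\rho\{t+2u/(3t)\}$. The first step maximizes $|z_{jb}|/\sqrt{T_{jb}}$, so $|z_{j_bb}|\ge\rho\{t+u/(2t)\}$. Using (1) again gives $|z^\circ_{j_b}|>t$, and so $j_b=j^*$.

We next bound the tail of $\Xi_b$. By (1), every $j$ in its definition has $|z_{jb}|>t-|\xi'_{jb}|$. By (2) and (5), $\mathbb P(|z_{jb}|>t-x)\le Cp^{-1}e^{2tx}$ for all $x\ge0$. Take $\lambda=14+c\sqrt V/\ell$ with $c$ small. The sub-exponential moment bound gives

$$\mathbb Ee^{\lambda t|\xi'_{jb}|}\le2e^{C\lambda^2t^2/V}\le C .$$

Since $z_{jb}$ and $\xi'_{jb}$ are independent, a union bound over $j$ gives

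$$\mathbb P(\Xi_b>y)\le Ce^{-(\lambda-2)y}\qquad(y>0). \tag{23}$$

On $\mathcal A\cap\mathcal E$,

$$\sum_b\{\Gamma_b(j^*)-\Gamma_b(j_b)\}\le C\sum_b\mathbf 1\{\Xi_b>u/3\}\big(\Xi_b+\ell|\xi'_{j_bb}|+\ell^2T'_{j_bb}/n\big).$$

The factor in parentheses has a bounded second moment, by (23) and the independence of $j_b$ from fold $b$. By the Cauchy–Schwarz inequality, the right side has mean at most

$$CVe^{-(\lambda-2)u/6}=CVe^{-2u}e^{-cu\sqrt V/(6\ell)}\le C\ell^2e^{-2u}.$$

It therefore exceeds $t^2/2$ with probability at most $Ce^{-2u}$, where $C$ does not depend on $u$. Together with (22), this gives

$$\liminf\ \mathbb P\Big\{\sum_b\Gamma_b(j_b)>0\Big\}\ge e^{-u}/4-Ce^{-2u},$$

which is positive for large $u$. ∎

### A6. Proof of Theorem 3.3

Write $t=t_*$ and $\Pi=\Pi_{n_c}(\beta)$. We show that the FullCV size $\hat m$ equals $\Pi+o_P(k)$. Theorem 3.1 then gives

$$|\hat J\cap J_*|=\hat m\{1-\mathrm{FDP}(\hat J)\}=\Pi+o_P(k).$$

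Both $|\hat J\cap J_*|$ and $\Pi$ are at most $k$, so the theorem follows.

Fix $\nu\in(0,1)$, and let $\gamma$ be a sufficiently small constant multiple of $\nu^2$. Put $m_0=\lceil\Pi+\gamma k\rceil$. This size is regular, because $s\le\Pi+o(k)$.

Normal tail bounds give $F(t)=\Pi+o(k)$ and $F_0(t-\gamma)\gg K$. They also show that variables with $|\theta_j|<t/2$ contribute $o(k)$ to $F(t)$. Moreover, $\mathbb E\|\xi_{J_*}\|^2\le k$ and $\Phi'\le0.4$. By (3) and (14), a given split therefore has the following properties with probability tending to one:

1. all but $2\gamma k$ members of $J_{m_0}$ lie in $Z(t)$ and have $|\theta_j|\ge t/2$;
2. $\|\xi_{J_*}\|^2\le\gamma k\ell^2$;
3. $N(t-\gamma)\ge K$ and $N_{J_*}(t-2\gamma)\le\Pi+\gamma k$.

Call such a split typical. The fraction of atypical splits is $o_P(1)$.

*Sizes $m\le\Pi-\nu k$.* In a typical split, properties 1 and 2 and (17) give

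$$L_{m_0}\le\sum_{j\notin J_{m_0}}\theta_j^2+C\gamma k\ell^2 .$$

Also, $L_m\ge(1-\delta)\sum_{j\notin J_m}\theta_j^2$, and property 1 gives $\sum_{j\in J_{m_0}\setminus J_m}\theta_j^2\ge(\nu-\gamma)kt^2/4$. Hence $L_m\ge L_{m_0}+\nu kt^2/8$.

In every split, $L_{m_0}\le Ck\ell^2$. Averaging and applying Lemma A4(b) gives $R(m)>R(m_0)$ for all these $m$, with probability tending to one.

*Sizes $\Pi+\nu k\le m\le K$.* In a typical split, (13) and property 3 show that all but $\eta m$ members of $J_m$ lie in $Z(t-2\gamma)$. That set contains at most $\Pi+\gamma k$ active variables, and at least $\Pi-\gamma k$ of them already belong to $J_{m_0}$. Thus all but $2\gamma k+\eta m$ members of $J_m\setminus J_{m_0}$ are spurious and have $g_j\le-t^2/2$.

We have $m-m_0\ge\nu m/4$ and $k\le m/\nu$. Lemma A3(b) controls the remaining variables and the atypical splits. Uniformly over these $m$,

$$\operatorname{av}\sum_{j\in J_m\setminus J_{m_0}}g_j\le m\ell^2\{-c\nu+C\gamma/\nu+o_P(1)\}.$$

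Lemma A4(a) gives $R(m)>R(m_0)$ for all these $m$, with probability tending to one.

Lemma A4(c) excludes $m>K$. Hence $\mathbb P(|\hat m-\Pi|\ge\nu k)\to0$. ∎

### A7. Proof of Theorem 3.4

All quantities here refer to the full sample. We use a block prior, as is standard in lower bounds for sparse sequences.

Take disjoint sets $I_1,\dots,I_k$ of $\lfloor p/k\rfloor$ variables each. Let $\vartheta_1,\dots,\vartheta_k$ be the nonzero entries of $\sqrt n\beta$. Independently for each $i$, place $\vartheta_i$ at a uniformly chosen $j_i\in I_i$. It suffices to bound the average risk under this prior.

Condition on the data and on all locations except $j_i$. The posterior probability that $j_i=j$ is proportional to

$$\exp\big\{\vartheta_i\big(\xi_j+\vartheta_iG_{jj_i}-\vartheta_iG_{jj}/2\big)\big\}.$$

The expression $\xi_j+\vartheta_iG_{jj_i}$ is observed: it is the inner product of $A_j$ with the response after the other signals have been subtracted. Let $H_i$ be the set of locations in $I_i$ whose posterior probability is at most $1/\ell$.

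Fix $\gamma\in(0,1)$. We claim that, uniformly in $i$,

$$\mathbb P(j_i\notin H_i)\le\Phi(|\vartheta_i|-t_*)+\gamma+o(1). \tag{24}$$

This is trivial if $|\vartheta_i|>10\ell$. Suppose $0<\vartheta_i\le10\ell$; the negative case is symmetric. On $\mathcal E$, the posterior ranks the locations according to $z_j+O(\delta\ell)$.

The expected number of spurious $j\in I_i$ with $z_j>t_*-\gamma$ is at least $e^{\gamma t_*/2}$. By the one-sided form of (3), there are more than $\ell$ of them with probability tending to one. If also $z_{j_i}\le t_*-2\gamma$, all of them outrank $j_i$, and so $j_i\in H_i$. Equation (2) now gives (24).

Let $\hat J$ be any selection rule. Put $\tilde J=\hat J$ if $|\hat J|\le k/\gamma$, and $\tilde J=\emptyset$ otherwise. By the definition of $H_i$,

$$\sum_i\mathbb P(j_i\in\tilde J\cap H_i)\le\ell^{-1}\sum_i\mathbb E|\tilde J\cap I_i|\le\frac{k}{\gamma\ell}=o(k).$$

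With (24), this gives $\mathbb E|\tilde J\cap J_*|\le\Pi_n(\beta)+\gamma k+o(k)$.

If $|\hat J|>k/\gamma$, then $\mathrm{FDP}(\hat J)\ge1-\gamma$. So in every case,

$$\mathrm{FDP}(\hat J)+\frac{|J_*\setminus\hat J|}k\ge1-\gamma-\frac{|\tilde J\cap J_*|}k .$$

Taking expectations and letting $\gamma\to0$ completes the proof. ∎
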